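# Nonconvex Quasi-Variational Problems with V-Prox-Regular Data: Sharp Constants and Convergent Schemes without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational problems with uniformly $V$-prox-regular data in a reflexive Banach space whose norm and dual norm are Fréchet differentiable. Let $r$ and $r'$ be the prox-regularity ratios of the constraint set and the bifunction, $\sigma$ the modulus of strong monotonicity, and $\gamma$ a bound for the subgradients. For a fixed set, under mild continuity assumptions, the inequality $\sigma>\gamma/r+1/r'$ yields a unique solution and a norm convergent algorithm, without compactness. For finite $r$ this inequality is sharp in every such space of dimension at least two. In $p$-uniformly convex spaces the error is $O(n^{-1/(p(p-1))})$, an order which is optimal for deterministic subgradient methods in $\ell_p$, $p\ge2$. We also treat moving sets under a smallness condition on the motion of their projections, and find the exact threshold in this condition for strongly monotone Lipschitz operators in Hilbert spaces.

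## 1. Introduction

Throughout, $X$ is a real reflexive Banach space such that the norms of $X$ and $X^*$ are Fréchet differentiable off the origin. This covers all spaces that are both uniformly convex and uniformly smooth, such as $L^p$ for $1<p<\infty$. For a mapping $C:X\rightrightarrows X$ with nonempty closed values and a bifunction $F:X\times X\to\mathbf R$, Bounkhel and Bounekhel [1] introduced the problem

$$\text{Find }\bar x\in C(\bar x)\text{ such that }0\in\partial^\pi F(\bar x,\cdot)(\bar x)+N^\pi(C(\bar x);\bar x).\tag{NQVP}$$

Here $\partial^\pi$ and $N^\pi$ are the $V$-proximal subdifferential and normal cone of [2]. The closest earlier results concern the following cases.

1. **Fixed sets.** In Hilbert spaces, contraction arguments apply to Lipschitz operators on prox-regular sets [3, 4], and bifunctions are treated in [5]. For Banach spaces see [1, 6, 7]. Theorem 14 of [1] gives a convergent subsequence. It assumes that $X$ is uniformly convex of power type, that $C$ is ball compact, that a solution exists, and that $\sigma\ge\frac32(\gamma/r+1/r')$.

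2. **Moving convex sets in Hilbert spaces.** Suppose that $F$ comes from a $\sigma$-strongly monotone, $\beta$-Lipschitz operator, and that the projection onto $C(u)$ is $k$-Lipschitz in $u$. Noor and Oettli [8] obtained unique solvability for $k<1-\sqrt{1-\sigma^2/\beta^2}$. Nesterov and Scrimali [9] reached $k<\sigma/\beta$, which Wachsmuth [10] showed to be sharp. A recent algorithm for convex values is given in [11].

3. **Moving sets in Banach spaces.** These are the subject of Theorems 16 and 20 of [1]. Remark 22 shows that the three convergence theorems of [1] apply only in degenerate situations, so other schemes are needed.

Our main objective is to remove the compactness, the assumed solvability, the uniform convexity and the factor $3/2$ from the first case. Theorems 10 and 13 do this under hypotheses (H1)–(H5) of Section 3, and Propositions 11 and 14 show that the constant and the rate are optimal.

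We then pass to moving nonconvex sets (Theorems 15, 18 and 19). For a Lipschitz operator bounded by $\gamma<\sigma r$ on the values of $C$ in a Hilbert space, and under the projection condition (H6), the bound of [9] becomes

$$k<\frac{\sigma-\tau}{\sqrt{\beta^2-2\sigma\tau+\tau^2}},\qquad\tau:=\frac\gamma r.$$

The right-hand side cannot be increased.

## 2. Preliminaries

Put $h:=\frac12\|\cdot\|^2$ and $h_w:=h-\langle w,\cdot\rangle$ for $w\in X^*$. The duality mapping $J=h'$ is a homeomorphism of $X$ onto $X^*$, and $J^{-1}$ is the Fréchet derivative of $h^*=\frac12\|\cdot\|^2$ on $X^*$. With $V(w,y):=\|w\|^2-2\langle w,y\rangle+\|y\|^2$, write

$$D(y,x):=\tfrac12V(Jx,y),\qquad W(x,y):=D(y,x)+D(x,y)=\langle Jx-Jy,x-y\rangle .$$

Then $D(y,x)\ge\frac12(\|x\|-\|y\|)^2$, $D(y,x)=o(\|y-x\|)$ as $y\to x$, and

$$h_w(y)-h_w(x)=D(y,x)-\langle w-Jx,y-x\rangle.\tag{1}$$

We have $a\in\partial^\pi f(x)$ if, for some $t>0$, the inequality $\langle a,y-x\rangle\le f(y)-f(x)+tD(y,x)$ holds for $y$ near $x$. Let $S$ be a nonempty closed set, with indicator $\psi_S$ and distance function $d_S$. The convex cone $N^\pi(S;x):=\partial^\pi\psi_S(x)$ is contained in the Fréchet normal cone $N^F(S;x)$. The latter consists of all $\xi$ with $\langle\xi,y-x\rangle\le o(\|y-x\|)$ for $y\in S$.

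The generalized projection $\pi_S(w)$ is the set of minimizers of $h_w$ on $S$. By (1), $x\in\pi_S(w)$ implies $w-Jx\in N^\pi(S;x)$.

**Definition 1** ([1, 6]). The set $S$ is *uniformly $V$-prox-regular with ratio* $r\in(0,\infty]$ if

$$\langle\nu,y-x\rangle\le\frac{\|\nu\|}{r}D(y,x),\qquad x,y\in S,\ \nu\in N^\pi(S;x).\tag{2}$$

A function $f$ is *uniformly $V$-prox-regular over $S$ with ratio* $r'\in(0,\infty]$ if

$$\langle a,y-x\rangle\le f(y)-f(x)+\frac1{r'}D(y,x),\qquad x,y\in S,\ a\in\partial^\pi f(x).\tag{3}$$

It has this property *around* a point if (3) holds, with some ratio, over a neighborhood of that point.

If (2) holds and $w-Jx\in N^\pi(S;x)$, then (1) gives

$$h_w(y)\ge h_w(x)+\Big(1-\frac{\|w-Jx\|}{r}\Big)D(y,x),\qquad y\in S.\tag{4}$$

**Example 2.** Let $P\ne\{0\}$ be a closed convex cone and $s>0$. Then $P_s:=\{x\in P:\|x\|=s\}$ satisfies (2) with ratio $s$. Indeed, for $x,y\in P_s$ we have $\langle Jx,y-x\rangle=-D(y,x)$. For small $t\ge0$ the curve $s(x+t(y-x))/\|x+t(y-x)\|$ lies in $P_s$, and its initial velocity is $y-x+s^{-2}D(y,x)x$. Every normal at $x$ is nonpositive on this vector, which gives (2). Note also that $\mathbf RJx\subset N^\pi(P_s;x)$.

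We use three classical results. See [12] for the first two and [13] for the third.

**Theorem 3.** *Let $f:X\to\mathbf R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below.*

1. *(Stegall) If $f\ge c\|\cdot\|-b$ for some $c>0$ and $b\in\mathbf R$, then $f-\langle e,\cdot\rangle$ attains its minimum for some $e\in X^*$ of arbitrarily small norm.*
2. *(Ekeland) If $f(z)<\infty$ and $c>0$, some $z'$ with $f(z')+c\|z'-z\|\le f(z)$ minimizes $f+c\|\cdot-z'\|$.*
3. *(Debrunner–Flor) If $B\subset X$ is nonempty, closed, bounded and convex, and $G\subset B\times X^*$ is monotone, some $z\in B$ satisfies $\langle g,x-z\rangle\ge0$ for all $(x,g)\in G$.*

**Lemma 4.** *If $D(y_n,x)\to0$ or $D(x,y_n)\to0$, then $y_n\to x$. A bounded sequence with $\lim_n\limsup_mD(y_m,y_n)=0$ converges in norm.*

*Proof.* For $\|e\|=1$, the Fenchel–Young inequality at $Jx+te$ gives $t\langle e,y-x\rangle\le D(y,x)+o(t)$ as $t\downarrow0$, uniformly in $e$ and $y$. Hence $D(y_n,x)\to0$ implies $y_n\to x$. The same argument in $X^*$ shows that $D(x,y_n)\to0$ implies $Jy_n\to Jx$, and so $y_n\to x$.

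For the last assertion, a weak cluster point $y$ satisfies $D(y,y_n)\le\limsup_mD(y_m,y_n)\to0$. □

The next lemma follows from Alber's inequality $V(Jx,y)\ge8b^2\delta_X(\|x-y\|/4b)$, where $b^2=(\|x\|^2+\|y\|^2)/2$ and $\delta_X$ is the modulus of convexity ([14]; see [1, Lemma 7]).

**Lemma 5.** *Let $X$ be uniformly convex. On each bounded set, $\|x-y\|\to0$ uniformly as $D(y,x)\to0$. If $X$ is $p$-uniformly convex, then on each bounded set $\|x-y\|^p\le\eta D(y,x)$ for some $\eta>0$. For $p=2$, one $\eta$ serves for all of $X$.*

## 3. Main Results

In Propositions 6–8, $S$ is a nonempty closed set satisfying (2). Inequality (2) controls only $V$-proximal normals, while we shall need normals produced by the metric distance. We therefore show first that all Fréchet normals are $V$-proximal.

Related regularity results appear in [15, 16]. Our proofs use a device going back to Asplund [17]: let $\Phi$ be the largest lower semicontinuous convex function on $X$ with $\Phi\le h$ on $S$. Then $\Phi\ge h$ on $X$ and $\Phi=h$ on $S$.

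**Proposition 6.** *Let $\nu\in N^\pi(S;x)$, $\|\nu\|<r$ and $\bar w:=Jx+\nu$. For each $\epsilon>0$ there is $\delta>0$ with the following property. If $\|w-\bar w\|<\delta$, then $\pi_S(w)$ consists of one point $y$, $\|Jy-Jx\|\le\epsilon$, and $y$ is the only minimizer of $\Phi-\langle w,\cdot\rangle$ on $X$.*

*Proof.* Decreasing $r$ and $\epsilon$, assume that $r<\infty$ and $\|\nu\|+2\epsilon\le(1-c)r$ for some $c>0$. Let $\|w-\bar w\|<\delta\le\min\{\epsilon,1\}$, and suppose first that $y\in\pi_S(w)$. By (4),

$$cD(y,x)\le h_{\bar w}(y)-h_{\bar w}(x)\le\langle w-\bar w,y-x\rangle\le\delta\|y-x\|.$$

Thus all such $y$ lie in a fixed bounded set, and $D(y,x)=O(\delta)$. By Lemma 4 we can fix $\delta$ so that always $\|Jy-Jx\|\le\epsilon$. Then $\|w-Jy\|\le(1-c)r$, and (4) gives

$$h_w(y')\ge h_w(y)+cD(y',y),\qquad y'\in S.\tag{5}$$

Now take any $w$ with $\|w-\bar w\|<\delta$. Stegall's theorem gives $w_n\to w$ in this ball and $y_n\in\pi_S(w_n)$. Adding two instances of (5), we get

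$$cW(y_n,y_m)\le\langle w_n-w_m,y_n-y_m\rangle\to0 .$$

By Lemma 4, $y_n$ converges to some $y\in S$. Both (5) and the bound on $\|Jy-Jx\|$ pass to the limit, so $\pi_S(w)=\{y\}$. The right-hand side of (5) is convex and continuous in $y'$. It is therefore a lower bound for $\Phi(y')-\langle w,y'\rangle$ on all of $X$, with equality at $y$. □

**Proposition 7.** *For every $x\in S$ we have $N^F(S;x)=N^\pi(S;x)$.*

*Proof.* Take $\delta$ from Proposition 6 with $\nu=0$ and $\epsilon=1$, and put $c:=\delta/2$. We claim that

$$\Phi(z)-h(z)\ge c\,d_S(z)\quad\text{for all }z\text{ near }x.\tag{6}$$

If this inequality fails at $z$, Ekeland's theorem applied to $\Phi-h\ge0$ gives $z'$ with $\|z'-z\|<d_S(z)\le\|z-x\|$ and

$$\Phi(y)-\Phi(z')\ge h(y)-h(z')-c\|y-z'\|\ge\langle Jz',y-z'\rangle-c\|y-z'\|,\qquad y\in X.$$

By the convex sum rule, $\Phi$ has a subgradient $w$ at $z'$ with $\|w-Jz'\|\le c$. If $z$ is close to $x$, then $\|w-Jx\|<\delta$, and Proposition 6 gives $z'\in S$. This contradicts $\|z'-z\|<d_S(z)$ and proves (6).

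Let $\xi\in N^F(S;x)$. By scaling we may assume $\|\xi\|\le c$. For $y\in S$ put $z_t:=x+t(y-x)$, and choose $s_t\in S$ with $\|z_t-s_t\|\le d_S(z_t)+t^2$. As $\|s_t-x\|=O(t)$,

$$t\langle\xi,y-x\rangle=\langle\xi,z_t-s_t\rangle+\langle\xi,s_t-x\rangle\le c\,d_S(z_t)+o(t).$$

By (6) and convexity, $c\,d_S(z_t)\le(1-t)h(x)+th(y)-h(z_t)\le tD(y,x)$ for small $t>0$. Hence $\langle\xi,y-x\rangle\le D(y,x)$, and $\xi\in N^\pi(S;x)$. □

For $\theta\in(0,1)$, call $(x,\xi)$ a *$\theta$-pair for* $z\in X$ if

$$x\in S,\qquad\xi\in N^\pi(S;x),\qquad\|\xi\|\le1,\qquad\langle\xi,z-x\rangle\ge\theta\|z-x\|.$$

For instance, if $x$ is a nearest point to $z\notin S$, Proposition 7 allows $\xi=J(z-x)/\|z-x\|$.

**Proposition 8.** *(a) For every $\theta\in(0,1)$, every $z\in X$ has a $\theta$-pair with $\theta\|z-x\|\le d_S(z)$.*

*(b) If $x\in S$ and $\langle\nu,v\rangle\le0$ for all $\nu\in N^\pi(S;x)$, then $d_S(x+tv)=o(t)$ as $t\downarrow0$.*

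*Proof.* (a) For $z\in S$ take $(z,0)$. Otherwise write $\theta=(1-\epsilon)/(1+\epsilon)$. By Stegall's theorem, for some $e$ with $\|e\|\le\epsilon$, the function $y\mapsto\|z-y\|-\langle e,y-z\rangle$ has a minimizer $x$ on $S$. Then $(1-\epsilon)\|z-x\|\le(1+\epsilon)d_S(z)$, and

$$\xi:=\frac1{1+\epsilon}\Big(\frac{J(z-x)}{\|z-x\|}+e\Big)\in N^F(S;x).$$

By Proposition 7, $(x,\xi)$ is a $\theta$-pair.

(b) Let $t_j\downarrow0$, and let $(x_j,\xi_j)$ be given by (a) for $x+t_jv$ and $\theta=1/2$. Then $\|x_j-x\|\le3t_j\|v\|$, so $D(x,x_j)\le W(x,x_j)=o(t_j)$. By (2),

$$\tfrac12d_S(x+t_jv)\le\langle\xi_j,x+t_jv-x_j\rangle\le t_j\langle\xi_j,v\rangle+o(t_j).$$

Every weak cluster point $\xi$ of $(\xi_j)$ satisfies $\langle\xi,y-x\rangle\le D(y,x)/r$ on $S$, and so lies in $N^\pi(S;x)$. Thus $\limsup_j\langle\xi_j,v\rangle\le0$. □

**Lemma 9.** *Let $f$ be Lipschitz near $x$ and uniformly $V$-prox-regular around $x$. Then $\partial^\pi f(x)$ is nonempty, convex and weakly compact, and $f'(x;v)=\max\{\langle a,v\rangle:a\in\partial^\pi f(x)\}$ for all $v\in X$.*

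*Proof.* Let $U$ be an open ball about $x$ on which $f$ is Lipschitz and (3) holds with a finite ratio $s$. Fix $y\in U$ and a closed ball $B\subset U$ centered at $y$. For some $e_j$ with $\|e_j\|\le1$, the function $f+jD(\cdot,y)-\langle e_j,\cdot\rangle$ has a minimizer $y_j$ on $B$. Then $D(y_j,y)=O(1/j)$, so $y_j\to y$.

For large $j$, (1) gives $e_j-j(Jy_j-Jy)\in\partial^\pi f(y_j)$. These subgradients are bounded by the Lipschitz constant. By (3), a weak cluster point $b$ of them satisfies

$$\langle b,y'-y\rangle\le f(y')-f(y)+D(y',y)/s,\qquad y'\in U.$$

Thus $f+h/s$ has a supporting affine function at every point of $U$, and is convex there. Moreover $\partial^\pi f(x)=\partial(f+h/s)(x)-Jx/s$. The assertions now follow from those for continuous convex functions. □

We can now state our hypotheses. Let $K$ be a closed set containing all values of $C$, let $\gamma>0$, and put $A(x):=\partial^\pi F(x,\cdot)(x)$.

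- **(H1)** The values of $C$ are uniformly $V$-prox-regular with ratio $r$.
- **(H2)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le-\sigma W(x,y)$ for $x,y\in K$.
- **(H3)** $F(\cdot,y)$ is upper semicontinuous on $K$ for each $y\in K$.
- **(H4)** For each $x\in K$, the function $F(x,\cdot)$ is Lipschitz near $x$, uniformly $V$-prox-regular around $x$, and uniformly $V$-prox-regular over $K$ with ratio $r'$. Moreover $\|a\|\le\gamma$ for $a\in A(x)$.
- **(H5)** $\sigma>\gamma/r+1/r'$.

For example, let $\|e\|=1$ and let $P$ be the closed cone generated by a sufficiently small ball about $e$. The hypotheses hold for $C\equiv K=P_1$ and $F(x,y)=\langle Jx-Je,y-x\rangle$. In infinite dimensions this set is neither convex nor compact.

Put $\tau:=\gamma/r$ and $\sigma_0:=\sigma-1/r'$. Adding two instances of (3) and using (H2) gives

$$\langle a-b,x-y\rangle\ge\sigma_0W(x,y),\qquad x,y\in K,\ a\in A(x),\ b\in A(y).\tag{7}$$

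By Lemma 9 these sets are nonempty, so $\sigma_0(\|x\|-\|y\|)^2\le2\gamma\|x-y\|$. Hence $R:=\sup_{x\in K}\|x\|<\infty$. By (H5) we can fix $\Gamma$ and $\theta$ with

$$\Gamma>\gamma,\qquad\mu:=\sigma_0-\Gamma/r>0,\qquad\gamma/\Gamma<\theta<1.$$

For a value $S$ of $C$, define

$$G:=\{(x,a+\nu):x\in S,\ a\in A(x),\ \nu\in N^\pi(S;x),\ \|\nu\|\le\Gamma\}.$$

By (2) and (7),

$$\langle g-g',x-x'\rangle\ge\mu W(x,x'),\qquad(x,g),(x',g')\in G.\tag{8}$$

If $(x,\xi)$ is a $\theta$-pair for $z$ and $a\in A(x)$, then $(x,a+\Gamma\xi)\in G$ and

$$\langle a+\Gamma\xi,z-x\rangle\ge(\theta\Gamma-\gamma)\|z-x\|.\tag{9}$$

This inequality, a form of exact penalization by the distance function, takes the place of the convexity of $S$.

**Theorem 10.** *Assume (H1)–(H5). For each $u\in X$ there is exactly one point $x=\Sigma(u)\in C(u)$ with $0\in A(x)+N^\pi(C(u);x)$. With $\mathcal H$ denoting the Hausdorff distance,*

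$$(\sigma_0-\tau)\,W(\Sigma(u),\Sigma(v))\le2(\gamma+2R\tau)\,\mathcal H(C(u),C(v)).\tag{10}$$

*In particular, (NQVP) has exactly one solution when $C$ is constant.*

*Proof.* Let $S:=C(u)$. By (8) and Theorem 3(3), some $z$ in the closed convex hull of $S$ satisfies

$$\langle g,x-z\rangle\ge0,\qquad(x,g)\in G.\tag{11}$$

Take a $\theta$-pair $(x,\xi)$ for $z$. Then (9) and (11) force $z=x$, so $z\in S$.

Suppose that $0\notin A(z)+N^\pi(S;z)$. This set is closed and convex, by Lemma 9 and because (2) makes the cone closed. Put $f:=F(z,\cdot)$. Separation gives a vector $v$ such that $f'(z;v)<0$ and $\langle\nu,v\rangle\le0$ for all $\nu\in N^\pi(S;z)$.

By Proposition 8(b) there are $t_j\downarrow0$ and $v_j\to v$ with $x_j:=z+t_jv_j\in S$. Choose $a_j\in A(x_j)$ and pass to a subsequence with $a_j\rightharpoonup a$. By (11), $\langle a_j,v_j\rangle\ge0$, so $\langle a,v\rangle\ge0$. For $y\in S$ we have $\langle a_j,y-x_j\rangle\le F(x_j,y)+D(y,x_j)/r'$. By (H3), this gives in the limit

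$$\langle a,y-z\rangle\le f(y)+D(y,z)/r',\qquad y\in S.$$

Put $y=x_j$, divide by $t_j$, and let $j\to\infty$. Since $f(z)=0$ and $f$ is Lipschitz near $z$, we obtain $0\le\langle a,v\rangle\le f'(z;v)$, a contradiction. This proves existence.

Now let $x$ and $y$ be solutions on $C(u)$ and $C(v)$. Choose $a\in A(x)$ and $b\in A(y)$ such that $-a$ and $-b$ are the corresponding normals. By (2), the function $\langle a,\cdot-x\rangle+\tau D(\cdot,x)$ is nonnegative on $C(u)$. It is $(\gamma+2R\tau)$-Lipschitz on the ball of radius $R$. Hence

$$\langle a,y-x\rangle+\tau D(y,x)\ge-(\gamma+2R\tau)\mathcal H(C(u),C(v)).$$

Adding the symmetric inequality and using (7) gives (10). The case $u=v$ gives uniqueness. □

One may ask whether (H5) can be weakened in particular spaces. For finite $r$ and $\dim X\ge2$ it cannot.

**Proposition 11.** *Let $\dim X\ge2$, $r<\infty$, $r'\in(0,\infty]$ and $\gamma>0$. If $0\le\sigma<\gamma/r+1/r'$, there are data satisfying (H1)–(H4), with $C$ constant and compact, for which (NQVP) has no solution. If $\sigma=\gamma/r+1/r'$, there are such data with infinitely many solutions.*

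*Proof.* Let $Y$ be a two-dimensional subspace and $C\equiv K:=\{x\in Y:\|x\|=r\}$. Example 2 gives (H1). Choose $f,g\in X^*$ independent on $Y$, and put

$$Tx:=\lambda Jx+\epsilon\,(f(x)g-g(x)f),\qquad F(x,y):=\langle Tx,y-x\rangle-D(y,x)/r'.$$

The function $F(x,\cdot)+h/r'$ is affine, $A(x)=\{Tx\}$, and $F(x,y)+F(y,x)=-(\lambda+1/r')W(x,y)$.

In the first case choose $\lambda\in[0,\tau)$ with $\lambda+1/r'\ge\sigma$, and $\epsilon>0$ so small that $\|Tx\|\le\gamma$ on $K$. Given $x\in K$, take $0\ne v\in Y$ with $\langle Jx,v\rangle=0$. Both $v$ and $-v$ are tangent to $K$ at $x$, so every normal vanishes on $v$. But $x,v$ is a basis of $Y$, so

$$\langle Tx,v\rangle=\epsilon\,(f(x)g(v)-g(x)f(v))\ne0.$$

Thus $x$ is not a solution.

In the second case take $\lambda=\tau$ and $\epsilon=0$. By Example 2, every point of $K$ is a solution. □

## 4. Convergence Analysis

### 4.1. Case 1: A Fixed Constraint Set

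Let $C\equiv S$, assume (H1)–(H5), and let $\bar x$ be the solution. To each $(x,g)\in G$ we attach the function

$$q_{x,g}(z):=D(z,x)+\mu^{-1}\langle g,z-x\rangle .$$

A *model* is a convex combination of such functions. Each model $Q$ equals $h_w$ plus a constant, with $\|w\|\le M:=R+(\gamma+\Gamma)/\mu$. Hence it is $2M$-Lipschitz on the ball of radius $M$, and

$$Q=D(\cdot,z_Q)-\varepsilon_Q,\qquad z_Q:=J^{-1}w,\qquad\varepsilon_Q:=-\min Q .$$

Since $(\bar x,0)\in G$, (8) gives $Q(\bar x)\le0$. This is the computable error bound

$$D(\bar x,z_Q)\le\varepsilon_Q.\tag{12}$$

The two rules below adapt methods known for convex constraints: Kelley's cutting planes [18] and the averaging of quadratic models [9, 19].

**Algorithm 12.** Choose any $z_0\in X$. For $n\ge0$:

1. Select a $\theta$-pair $(x_n,\xi_n)$ for $z_n$ and $a_n\in A(x_n)$. Put $g_n:=a_n+\Gamma\xi_n$ and $q_n:=q_{x_n,g_n}$.
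2. Form $Q_{n+1}$ by one of the following rules, the same for all $n$.
   - **(A)** $Q_{n+1}$ minimizes $\varepsilon_Q$ over the convex combinations of $q_0,\dots,q_n$.
   - **(B)** $Q_1:=q_0$, and $Q_{n+1}:=(1-t_n)Q_n+t_nq_n$ for $n\ge1$, where $t_n:=2/(n+2)$.
3. Put $z_{n+1}:=z_{Q_{n+1}}$ and $\varepsilon_{n+1}:=\varepsilon_{Q_{n+1}}$.

Step 1 is always possible, by Proposition 8 and Lemma 9. Rule (A) is a continuous convex problem on a finite-dimensional simplex. Rule (B) is the explicit recursion

$$Jz_{n+1}=(1-t_n)Jz_n+t_n(Jx_n-\mu^{-1}g_n).$$

**Theorem 13.** *Let $C$ be constant and assume (H1)–(H5).*

1. *Under rule (A), $\varepsilon_n\to0$, and the whole sequences $(x_n)$ and $(z_n)$ converge in norm to the unique solution $\bar x$.*
2. *If $X$ is uniformly convex, the same holds under rule (B), at a rate depending only on $X,R,\gamma,\Gamma,\mu,\theta$.*
3. *If $X$ is $p$-uniformly convex, rule (B) gives $\varepsilon_n=O(n^{-1/(p-1)})$ and $\|x_n-\bar x\|=O(n^{-1/(p(p-1))})$.*

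*Proof.* By (9), $q_n(z_n)\ge0$. By (8), $\langle g_n,\bar x-x_n\rangle\le0$, so (9) also gives

$$(\theta\Gamma-\gamma)\|z_n-x_n\|\le\langle g_n,z_n-\bar x\rangle\le(\gamma+\Gamma)\|z_n-\bar x\|.$$

In view of this, (12), and Lemmas 4 and 5, it suffices to estimate $\varepsilon_n$.

Let $Q,q$ be models and $Q':=(1-t)Q+tq$ with $t\in[0,1]$. Evaluating $Q'$ at $z_Q$ gives

$$\varepsilon_{Q'}=(1-t)\varepsilon_Q-tq(z_Q)+D(z_Q,z_{Q'}).$$

Since $\|Jz_Q-Jz_{Q'}\|\le2Mt$ and $D\le W$, we obtain

$$\varepsilon_{Q'}\le(1-t)\varepsilon_Q-tq(z_Q)+2Mt\|z_Q-z_{Q'}\|.\tag{13}$$

*Rule (A).* The numbers $\varepsilon_n$ are nonnegative and nonincreasing. Apply (13) to $Q=Q_{n+1}$ and $q=q_i$ with $i\le n$. We have $\varepsilon_{Q'}\ge\varepsilon_{n+1}$, and $z_{Q'}\to z_{n+1}$ as $t\downarrow0$. Therefore

$$q_i(z_{n+1})\le-\varepsilon_{n+1},\qquad i\le n.\tag{14}$$

For $m\ge n\ge1$ this yields $Q_n(z_m)\le-\varepsilon_m$, that is, $D(z_m,z_n)\le\varepsilon_n-\varepsilon_m$. By Lemma 4, $(z_n)$ converges. Using (14) once more,

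$$\varepsilon_{n+1}\le q_n(z_n)-q_n(z_{n+1})\le2M\|z_n-z_{n+1}\|\to0 .$$

*Rule (B).* Put

$$\omega(t):=\sup\{\|J^{-1}w-J^{-1}w'\|:\ \|w\|,\|w'\|\le M,\ \|w-w'\|\le2Mt\}.$$

Since $X^*$ is uniformly smooth, $\omega(t)\to0$ as $t\downarrow0$. By (13),

$$\varepsilon_{n+1}\le(1-t_n)\varepsilon_n+2Mt_n\omega(t_n),\qquad n\ge1.\tag{15}$$

Also $q_0(x_0)=0$, so $\varepsilon_1=D(x_0,z_1)\le2M^2$. Multiplying (15) by $(n+1)(n+2)$ and summing, we get

$$\varepsilon_n\le\frac{4M}{n(n+1)}\Big(M+\sum_{j=1}^{n-1}(j+1)\omega(t_j)\Big)\to0 .$$

If $X$ is $p$-uniformly convex, Lemma 5 gives $\|x-y\|^{p-1}\le\eta\|Jx-Jy\|$ on the ball of radius $M$. Hence $\omega(t)=O(t^{1/(p-1)})$ and $\varepsilon_n=O(n^{-1/(p-1)})$. Finally, $\|z_n-\bar x\|^p\le\eta\varepsilon_n$. □

The resisting oracle technique of Nemirovski and Yudin [20] shows that the last exponent is optimal.

**Proposition 14.** *Let $X=\ell_p$ with $2\le p<\infty$, and let $C\equiv K$ be the closed ball of radius $2$ about the origin. Consider a deterministic method which learns about $F$ only through $n\ge1$ requests for an element of $A(x)$, at points $x$ of its choice. There are a bifunction satisfying (H2)–(H5) with $\sigma=1$, $\gamma=4$, $r=r'=\infty$, and valid answers to the requests, for which the output is at distance at least $\frac12n^{-1/(p(p-1))}$ from the solution.*

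*Proof.* Let $e_0^*,e_1^*,\dots$ be the coordinate functionals and $N:=2n$. For an ordering $i_1,\dots,i_N$ of $\{1,\dots,N\}$ and signs $s_j$, put $f_j:=s_je^*_{i_j}$, $\phi:=\max_jf_j$, and

$$F(x,y):=\langle Jx-e_0^*,y-x\rangle+\phi(y)-\phi(x).$$

The hypotheses hold, and $A(x)=Jx-e_0^*+\partial\phi(x)$. Let $w:=e_0^*-N^{-1}\sum_jf_j$, so that $1\le\|w\|\le2$. With $p':=p/(p-1)$, the point $\bar x:=J^{-1}w$ satisfies

$$f_j(\bar x)=-\|w\|^{2-p'}N^{-1/(p-1)}\quad\text{for all }j.$$

Hence $N^{-1}\sum_jf_j\in\partial\phi(\bar x)$ and $0\in A(\bar x)$, so $\bar x$ is the solution.

At the $m$th request, made at $x$, choose an unused index $i_m$ and a sign $s_m$ maximizing $f_m(x)$. Answer $Jx-e_0^*+f_j$, where $j\le m$ maximizes $f_j(x)$. This answer is valid whatever the later choices are.

After $n$ requests, take the remaining $n$ signs all positive or all negative. The method has the same output in both cases, while the distance between the two solutions is at least $2n^{1/p}(2n)^{-1/(p-1)}\ge n^{-1/(p(p-1))}$. □

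### 4.2. Case 2: A Moving Constraint Set

The solutions of (NQVP) are the fixed points of $\Sigma$. We begin with an existence result that requires no smallness of the motion. Let $\widehat K$ be the closed convex hull of $K$.

**Theorem 15.** *Assume (H1)–(H5). Suppose that $C$ is $\mathcal H$-continuous on $\widehat K$ and that the family $\{C(u):u\in\widehat K\}$ is totally bounded for $\mathcal H$. Then (NQVP) has a solution.*

*Proof.* By (10) and Lemma 4, $\Sigma:\widehat K\to\widehat K$ is continuous, and $\Sigma(u_n)$ converges whenever $(C(u_n))$ is $\mathcal H$-Cauchy. Thus $\Sigma(\widehat K)$ is relatively compact, and Schauder's theorem applies. □

The values of $C$ need not be compact here. For uniqueness and convergence we localize the projection condition of [8, 9]. From now on $r<\infty$; if the values are convex, any finite $r$ satisfying (H5) may be used. Let $d(x,y)$ be either $\|x-y\|$ or $\|Jx-Jy\|$.

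- **(H6)** There are $k\ge0$ and $\delta_0>0$ with the following property. If $d(u,v)\le\delta_0$, $x\in C(u)$, $\nu\in N^\pi(C(u);x)$ and $\|\nu\|\le r$, then some $x'\in\pi_{C(v)}(Jx+\nu)$ satisfies $\|x-x'\|\le k\,d(u,v)$.

**Example 16.** (a) Let $C(u):=P_{s(u)}$ as in Example 2, where $s:X\to[r,\infty)$ is $k$-Lipschitz for $d$. By (4), $x$ maximizes $\langle Jx+\nu,\cdot\rangle$ on $C(u)$. So (H6) holds with $x':=s(v)x/s(u)$.

(b) In a Hilbert space let $C(u):=m(u)+S$, where $m$ is $k$-Lipschitz and $S$ has ratio $r_0\in(2r,\infty)$. Points at distance less than $r_0$ from $S$ have a unique nearest point [21]. Take $\delta_0$ with $r+k\delta_0\le r_0/2$, and let $x'$ be the point of $C(v)$ nearest to $x+\nu$. Put $\nu':=x+\nu-x'$, $y:=x-m(u)$ and $y':=x'-m(v)$. Both $\nu$ and $\nu'$ have norm at most $r_0/2$, so (2) gives $\langle\nu-\nu',y-y'\rangle\ge-\frac12\|y-y'\|^2$. Hence

$$\|x-x'\|=\|\nu-\nu'\|\le\|\nu-\nu'+y-y'\|=\|m(u)-m(v)\|,$$

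and (H6) holds.

**Algorithm 17.** Choose $u_0\in X$ and positive integers $N_j\to\infty$. Given $u_j$, run Algorithm 12 with rule (B) on the set $C(u_j)$, starting at $u_j$, and put $u_{j+1}:=x_{N_j}$.

Condition (16) below is a version, for $A-\tau J$, of the $\delta$-monotonicity studied by Kovalev [22].

**Theorem 18.** *Assume (H1)–(H6). Suppose that, for some $\kappa>k$,*

$$\langle e,x-y\rangle\ge\kappa\|e\|\,d(x,y),\qquad e:=a-b-\tau(Jx-Jy),\tag{16}$$

*whenever $x,y\in K$, $a\in A(x)$ and $b\in A(y)$. Then $\Sigma$ is $(k/\kappa)$-Lipschitz for $d$, and (NQVP) has exactly one solution $\bar x$. If $X$ is uniformly convex and uniformly smooth, Algorithm 17 converges in norm to $\bar x$.*

*Proof.* Let $d(u,v)\le\delta_0$, $x:=\Sigma(u)$ and $y:=\Sigma(v)$. Choose $a\in A(x)$ and $b\in A(y)$ such that $-a$ and $-b$ are the corresponding normals. Put $w:=Jx-a/\tau$ and $w':=Jy-b/\tau$.

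As $\|a/\tau\|,\|b/\tau\|\le r$, (4) gives $y\in\pi_{C(v)}(w')$, and (H6) gives $x'\in\pi_{C(v)}(w)$ with $\|x-x'\|\le k\,d(u,v)$. Adding $h_w(x')\le h_w(y)$ and $h_{w'}(y)\le h_{w'}(x')$, we get $\langle w-w',x'-y\rangle\ge0$. Since $e=-\tau(w-w')$, it follows that

$$\kappa\|e\|\,d(x,y)\le\langle e,x-y\rangle\le\langle e,x-x'\rangle\le k\|e\|\,d(u,v).$$

If $x\ne y$, then $e\ne0$ by (7) and (H5). Hence $d(x,y)\le(k/\kappa)d(u,v)$ in all cases.

The space $(X,d)$ is isometric to $X$ or to $X^*$. Subdividing segments therefore extends the estimate to all $u,v$, and Banach's theorem gives the unique fixed point $\bar x$.

The rate in Theorem 13(2) is the same for all the sets $C(u_j)$. In a uniformly smooth space $J$ is uniformly continuous on bounded sets, so $d(u_{j+1},\Sigma(u_j))\to0$. Thus $d(u_{j+1},\bar x)\le(k/\kappa)d(u_j,\bar x)+o(1)$, and $u_j\to\bar x$. □

### 4.3. Case 3: Bifunctions Given by an Operator

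Let $F(x,y)=\langle Tx,y-x\rangle$ with $T:X\to X^*$, so that $A(x)=\{Tx\}$ and $r'=\infty$. If $T$ is continuous on $K$, then (H2)–(H5) reduce to

$$\|Tx\|\le\gamma,\qquad\langle Tx-Ty,x-y\rangle\ge\sigma W(x,y)\quad(x,y\in K),\qquad\sigma>\tau.\tag{17}$$

If $X$ is 2-uniformly smooth, Lemma 5 applied to $X^*$ gives a constant $c_X$ with $\|Jx-Jy\|^2\le c_XW(x,y)$.

**Theorem 19.** *Let $X$ be 2-uniformly smooth and $d(x,y):=\|Jx-Jy\|$. Assume (H1), (H6) and (17), and let $\|Tx-Ty\|\le\beta\,d(x,y)$ on $K$, where $\beta\ge\sigma$.*

1. *If $k<(\sigma-\tau)/(c_X(\beta+\tau))$, then (NQVP) has exactly one solution. If $X$ is also uniformly convex, Algorithm 17 converges to it in norm.*
2. *If $X$ is a Hilbert space, the same conclusions hold whenever*
$$k<\kappa_*:=\frac{\sigma-\tau}{\sqrt{\beta^2-2\sigma\tau+\tau^2}}.$$
3. *In the situation of part 2, fix $0<\rho<2(\sigma-\tau)/(\beta^2-\tau^2)$. Given $u_j$, select $x_0\in C(u_j)$ with $\|x_0-u_j\|\le2d_{C(u_j)}(u_j)$, iterate $x_{n+1}:=\pi_{C(u_j)}(x_n-\rho Tx_n)$, and put $u_{j+1}:=x_N$. For every sufficiently large fixed $N$, the sequence $(u_j)$ converges linearly to the solution.*

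*Proof.* For $e:=Tx-Ty-\tau(Jx-Jy)$ we have

$$\langle e,x-y\rangle\ge\frac{\sigma-\tau}{c_X}\,d(x,y)^2,\qquad\|e\|\le(\beta+\tau)\,d(x,y).$$

In a Hilbert space $c_X=1$, and expanding the square gives $\|e\|^2\le(\beta^2-2\sigma\tau+\tau^2)\|x-y\|^2$. Parts 1 and 2 now follow from Theorem 18.

For part 3, note that $\rho<2/(\beta+\tau)<1/\tau$. The point $x_n-\rho Tx_n$ is within $\rho\gamma<r$ of $C(u_j)$, so its projection exists and is unique [21]. Let $y:=\Sigma(u_j)$. The normals $x_n-\rho Tx_n-x_{n+1}$ at $x_{n+1}$ and $-\rho Ty$ at $y$ have norm at most $\rho\gamma$. Thus (2) gives

$$(1-\rho\tau)\|x_{n+1}-y\|\le\|x_n-y-\rho(Tx_n-Ty)\|.$$

Consequently, by the choice of $\rho$,

$$\|x_{n+1}-y\|\le\vartheta\|x_n-y\|,\qquad\vartheta:=\frac{\sqrt{1-2\rho\sigma+\rho^2\beta^2}}{1-\rho\tau}<1.$$

Moreover $\|x_0-y\|\le3\|u_j-y\|\le6\|u_j-\bar x\|$. Therefore

$$\|u_{j+1}-\bar x\|\le(k/\kappa_*+6\vartheta^N)\|u_j-\bar x\|,$$

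and the factor is less than $1$ for large $N$. □

The usual one-step contraction estimate requires $k+\vartheta<1$. Since $\min_\rho\vartheta=\sqrt{1-\kappa_*^2}$, it reaches only $k<1-\sqrt{1-\kappa_*^2}$, which is about $\kappa_*^2/2$ for small $\kappa_*$. We show next that $\kappa_*$ is the exact threshold. We make no claim about the endpoint $k=\kappa_*$.

**Proposition 20.** *Let $r,\gamma>0$, $\gamma/r<\sigma\le\beta$ and $k>\kappa_*$. In the Euclidean plane there are a mapping $C$ and an affine $\beta$-Lipschitz operator $T$ satisfying (H1), (H6) and (17), for which (NQVP) has at least two solutions.*

*Proof.* Identify the plane with $\mathbf C$. Choose $\tau'\in(0,\tau)$ so close to $\tau$ that $\zeta:=\sigma-\tau'+i\sqrt{\beta^2-\sigma^2}$ satisfies $\operatorname{Re}\zeta/|\zeta|<k$. The operator

$$Tx:=\tau'x+\zeta(x-r)$$

is $\sigma$-strongly monotone and $\beta$-Lipschitz. For small $t>0$ put $y:=r/(1-t/\zeta)$. Then $T(r)=\tau'r$ and $Ty=(\tau'+t)y$. Since $y=r+rt/\zeta+O(t^2)$,

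$$\frac{|y|-r}{|y-r|}\to\frac{\operatorname{Re}\zeta}{|\zeta|}\in(0,k)\quad\text{as }t\downarrow0 .$$

Let $P$ be the convex cone generated by $r$ and $y$, and define

$$s(u):=\min\{|y|,\ r+k|u-r|\},\qquad C(u):=P_{s(u)},\qquad K:=\{x\in P:r\le|x|\le|y|\}.$$

For small $t$ we have $s(r)=r$ and $s(y)=|y|$. Also $|Tx|\le\gamma$ on $K$, because $K$ shrinks to $\{r\}$ and $\tau'r<\gamma$. Examples 2 and 16 give (H1) and (H6). Real multiples of $x$ are normal to $P_{|x|}$ at $x$, so both $r$ and $y$ are solutions. □

For a fixed set, a linear rate is also available outside Hilbert spaces. We use the relative Lipschitz condition of Cohen, Sidford and Tian [23],

$$\langle Ty-Tx,y-z\rangle\le L\,[D(y,x)+D(z,y)],\qquad x,y,z\in X,\tag{18}$$

and a correction step in the manner of Tseng [24].

**Theorem 21.** *Let $X$ be uniformly convex and let $C\equiv S$ satisfy (H1). Let $T$ be continuous on $X$ and satisfy (17) and (18). Fix $\lambda>0$ with $\lambda L\le1$ and $\lambda\gamma<r$.*

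*Modify rule (B) for $n\ge1$ as follows. If there is $y_n\in\pi_S(Jz_n-\lambda Tz_n)$ such that $\nu_n:=\lambda^{-1}(Jz_n-Jy_n)-Tz_n$ has norm at most $\Gamma$, form*

$$Q':=\frac{Q_n+\lambda\mu\,q_{y_n,Ty_n+\nu_n}}{1+\lambda\mu},$$

*and replace $Q_{n+1}$ by $Q'$ when $\varepsilon_{Q'}<\varepsilon_{Q_{n+1}}$.*

*Then $\varepsilon_n=O((1+\lambda\mu)^{-n})$. If $X$ is $p$-uniformly convex, $(x_n)$ converges $R$-linearly to the solution $\bar x$.*

*Proof.* We have $\nu_n\in N^\pi(S;y_n)$, so $Q'$ is a model. The modification preserves (15), and hence $z_n\to\bar x$.

Apply Proposition 6 at $\bar x$ with $\nu=-\lambda T\bar x$. For large $n$ the projection $y_n$ exists, and $Jy_n\to J\bar x$. Thus $\nu_n\to-T\bar x$. Since $\gamma<\Gamma$, the model $Q'$ is formed for all large $n$.

By (1) and (18), for every $z\in X$,

$$D(z,z_n)+\lambda\langle Ty_n+\nu_n,z-y_n\rangle=D(z,y_n)+D(y_n,z_n)-\lambda\langle Ty_n-Tz_n,y_n-z\rangle\ge0 .$$

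So $(1+\lambda\mu)Q'\ge-\varepsilon_n$, and $\varepsilon_{n+1}\le\varepsilon_n/(1+\lambda\mu)$ for large $n$. The norm estimate follows as in Theorem 13. □

**Remark 22.** We close by comparing our schemes and hypotheses with those of [1].

(a) Testing the defining inequality of Algorithm 13 or Algorithm 15 of [1] at $x=x_n$ gives $W(x_n,x_{n+1})\le0$. The sequences in Theorems 14 and 16 of [1] are therefore constant. Algorithms 12 and 17 above can be started at any point.

(b) In Theorem 20 of [1], assumption (5) and our identity (1) give

$$r\|y-\bar x\|\le D(y,\bar x)\le\|Jy-J\bar x\|\,\|y-\bar x\|,\qquad y\in C(\bar x).$$

So $J\bar x$ is isolated in $J(C(\bar x))$. Assumption (6) of that theorem makes this set a continuous image of $X^*$, hence connected. Thus $C(\bar x)=\{\bar x\}$. Theorem 19 has no such restriction, as Example 16 shows. Outside Hilbert spaces, our monotonicity and projection conditions are alternatives to assumptions (4) and (6) of that theorem, and we do not claim that they follow from them.

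(c) Compared with Theorem 14 of [1], we require prox-regularity of $F(x,\cdot)$ for every $x\in K$, and also around $x$. The latter property is the hypothesis of [1, Proposition 11], on which the proof of that theorem depends. The $C^2$ smoothness of a power of the norm, which enters that proof through [1, Proposition 12], is not needed here. Finally, the only parameter choice allowed in that theorem and excluded by (H5) is the merely monotone case $\sigma=0$, $r=r'=\infty$.
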